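# Frozen Neighborhoods Certify Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Average Variance Estimation (MAVE) and its stochastic version SMAVE select neighbors in the current projection, freeze them while a local regression criterion is optimized, and then rebuild them. We ask which subspaces are local optima of the criterion that they themselves generate. The risk that MAVE approximates can have any number of spurious local minima, even for a linear link and a nearly Gaussian design. We show that freezing the neighborhoods makes all of them unstable. Uniformly over the Grassmannian, the top eigenvalue of the frozen Hessian lies between $c\theta^2/h^2-C$ and $C\theta^2/h^2-c$, where $\theta$ is the subspace error and $h$ is the neighborhood radius. Its sign therefore certifies global correctness. Once isolated anchors are trimmed, this holds with the SMAVE weights for monotone single-index links, and for every smooth link under generic designs. An arbitrarily small change of the weights extends it to all smooth links and smooth light-tailed designs. The certificate needs about $n^{2/(d+2)}$ neighbors in general and $n^{(4-d)_+/(4+d)}$ under constant noise variance, and both exponents are sharp. Adding it to a randomly initialized SMAVE gives a consistent algorithm whose running time is nearly linear in $n$.

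## 1 Introduction

Sufficient dimension reduction (SDR) looks for a few linear combinations $B_*^\top X$ of a covariate vector $X\in\mathbb R^p$ that determine the conditional mean of a response $Y$. Local regression methods find them without the linearity conditions of inverse regression. These methods face a circular problem. Neighbors should be chosen in the reduced space, but the reduced space is the unknown.

Refined MAVE (Xia et al., 2002) and SMAVE (Pautrel and Portier, 2026) break the circle by alternation. Given a frame $A$, they select neighbors by the distance $\|A^\top(X_i-X_j)\|$, improve the resulting criterion $F_A(B)$ over $B$, and refresh the neighbors. Pautrel and Portier write $F_A$ as a smooth function on the Grassmannian, start from a random frame, and regard stale neighborhoods as a price paid for speed. Their guarantees concern a single $F_A$ and give convergence to its critical points.

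We ask which subspaces survive their own refresh: **when is $A$ a local maximizer of $F_A$?** One would expect the local minimizers of the prediction risk, which the criterion is built to approximate. That would be bad news for random initialization, because this risk can have many spurious minima.

In fact only nearly sufficient subspaces survive. The neighborhoods have a small width $h$ along $A$ and a width of order one across it. Tilting $B$ by an angle of order $h$ therefore lets every local fit use a transverse direction, each with its own coefficient. Any covariance between $X$ and $Y$ left inside the neighborhoods is rewarded, whatever its sign, and produces curvature of order $h^{-2}$.

**Contributions.**

1. **Global characterization.** The top eigenvalue of the frozen Hessian measures the squared subspace error at all frames simultaneously (Theorem 4.2). If the working dimension is too small, no frame is stable (Corollary 4.3). The length of a fully optimized refresh step bounds the current error (Theorem 4.4).
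2. **General designs.** These results use no ellipticity, linearity condition or warm start. They rest on one identifiability condition, which holds generically, and always after a slight tapering of the weights (Proposition 2.5).
3. **Sharp neighbor thresholds.** We determine the exponent of the neighborhood size above which the true subspace is stable, with and without heteroscedasticity (Theorem 4.5).
4. **Certified algorithm.** SMAVE with a refresh at every step and a Hessian check recovers the subspace from random starts (Theorem 4.6).

**Organization.** Section 2 defines the frozen criterion and discusses identifiability. Section 3 reviews related work. Section 4 states the stability results and the algorithm. All proofs are in the appendix.

## 2 From Refreshed Neighborhoods to a Frozen Criterion

### 2.1 Sufficient Dimension Reduction

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$. Write $g(x)=\mathbb E[Y\mid X=x]$ and $\xi=Y-g(X)$. Fix a working dimension $1\le d<p$. A *frame* is an element of $\mathrm{St}(p,d)$, the set of $p\times d$ matrices with orthonormal columns. We write $P_A=AA^\top$ and $P_A^\perp=I_p-P_A$.

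**Assumption 2.1 (Design).** $X$ has a Lipschitz density $f$ with $f(x)+\|\nabla f(x)\|\le Le^{-\|x\|/L}$ almost everywhere.

**Assumption 2.2 (Link and noise).** For some $d_*\ge1$ and $B_*\in\mathrm{St}(p,d_*)$, with $P_*=B_*B_*^\top$, we have $g(x)=g(P_*x)$. The function $g$ is $C^2$ with $\|\nabla^2g(x)\|\le L(1+\|x\|)^L$, and $\mathbb E[\nabla g(X)\nabla g(X)^\top]$ has rank $d_*$. The noise satisfies $\mathbb E[e^{\xi^2/L^2}\mid X]\le2$.

The span of $B_*$ is the central mean subspace. We measure the error of a frame by
$$\theta(A)=\|P_A^\perp B_*\|_F .$$
It vanishes exactly when $A$ is sufficient, and it is at least $1$ when $d<d_*$.

The population target of MAVE is the risk $D(B)=\mathbb E[(Y-\mathbb E[Y\mid B^\top X])^2]$. Its landscape can be poor in the simplest model.

**Proposition 2.3 (Spurious minima of the risk).** Let $d=1$, $g(x)=x_1$ and $\varepsilon\in(0,1/2)$. Let $a_1,\dots,a_N$ be unit vectors such that no two of $e_1,a_1,\dots,a_N$ are parallel. There is a density satisfying Assumption 2.1, within a factor $1\pm\varepsilon$ of the standard Gaussian, for which $D$ has a non-global local minimizer within distance $\varepsilon$ of each $a_l$.

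### 2.2 The Frozen Criterion

Fix $\kappa\in(0,1)$ and set
$$k=\lceil n^\kappa\rceil,\qquad h=(k/n)^{1/d}.$$
SMAVE uses $\kappa=4/(d+4)$. For a frame $A$ and an anchor $X_j$, let $r_j$ be the smallest radius for which
$$\mathcal N_j=\{i:\|A^\top(X_i-X_j)\|\le r_j\}$$
has at least $k$ elements. The anchor is *retained* if $r_j\le\Lambda h$, where $\Lambda$ is a large constant. This trimming of isolated anchors is customary in the theory of MAVE (Xia, 2007), but it is not part of the original SMAVE.

For a fixed $\eta\ge0$ we use the weights
$$w_{ij}\propto\omega_{X_j}(X_i)\mathbf 1\{i\in\mathcal N_j\},\qquad \sum_iw_{ij}=1,\qquad \omega_x(y)=1+\eta e^{-\|y-x\|^2/2}.$$
The choice $\eta=0$ gives the uniform SMAVE weights. Under the weights $(w_{ij})_i$, let $G_j$ be the covariance matrix of the $X_i$ and let $\mu_j$ be their covariance with the $Y_i$. The *frozen criterion* is
$$F_A(B)=\operatorname{av}_j\ \mu_j^\top B(B^\top G_jB)^{-1}B^\top\mu_j,\qquad \operatorname{av}_j:=\frac1n\sum_{j\text{ retained}}.\tag{1}$$
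This is the objective of Pautrel and Portier (2026), with its dependence on $A$ made explicit. It depends on $B$ only through its span. On the events considered below, every retained $G_j$ is positive definite, so no ridge is needed.

Let $\lambda(A)$ be the largest eigenvalue of the Riemannian Hessian of $B\mapsto F_A(B)$ on the Grassmannian, evaluated at $B=A$. We call $A$ **stable** if $\lambda(A)\le0$. A frame that locally maximizes its own criterion is stable.

### 2.3 Identifiability Analysis

For $x$ with $f(x)>0$, consider the law on the fiber $\{y:A^\top y=A^\top x\}$ with density proportional to $\omega_xf$. Let $\gamma_A(x)\in\mathbb R^p$ be the covariance of $X$ and $g(X)$ under this law. For $\eta=0$ it equals $\operatorname{Cov}(X,Y\mid A^\top X=A^\top x)$.

**Assumption 2.4 (Identifiability).** For every frame with $\theta(A)>0$, there is an $x$ with $f(x)>0$ and $\gamma_A(x)\ne0$.

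**Proposition 2.5 (Identifiability is mild).** Under Assumptions 2.1–2.2:

1. Assumption 2.4 holds if $d_*=1$ and $g$ is a monotone function of $B_*^\top x$.
2. Assumption 2.4 holds whenever $\eta>0$.
3. Let $\eta=0$. There are $\phi_1,\dots,\phi_N\in C_c^\infty(\mathbb R^p)$ such that, for almost every $t$ near $0\in\mathbb R^N$, Assumption 2.4 holds for the density proportional to $f\exp(\sum_it_i\phi_i)$.

**Geometric interpretation.** A critical point of $D$ solves $d(p-d)$ equations in as many unknowns, so spurious solutions can persist under perturbation. The identity $\gamma_A\equiv0$ imposes equations on every fiber, and an insufficient frame can satisfy them all only by a coincidence such as a symmetry. We will see that stability tests this second, overdetermined system.

## 3 Related Work

**MAVE and SMAVE.** Xia et al. (2002) introduced the refresh. Xia (2007) analyzes it for a conditional-density variant, starting from a consistent estimator built by ambient-space smoothing. Pautrel and Portier (2026) remove the warm start and prove first-order convergence when the neighborhoods are never refreshed. To our knowledge, no earlier result describes where the refresh can come to rest away from the truth under a general design.

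**Structure-adaptive methods.** Hristache et al. (2001) and Dalalyan et al. (2008) begin with ambient-space smoothing and gradually flatten their windows. The latter obtain $\sqrt n$-consistency up to logarithms for $d_*\le4$. These rates are faster than ours, but they concern one prescribed sequence of iterates. Our results concern every frame, however it was obtained.

**Global guarantees for index models.** Bietti et al. (2023) study the gradient flow of the profiled risk on the Grassmannian for Gaussian covariates. Proposition 2.3 shows how much a small change of the design can alter that landscape. Kalai and Sastry (2009) learn monotone single-index models under general designs with a different algorithm. Proposition 2.5(1) uses the same kind of monotonicity argument.

**Specification tests.** Kernel statistics can test an index model (Fan and Li, 1996), but they are computed separately from the estimator and need a critical value. Here a comparable statistic is already present in the Hessian, and its critical value is zero. The proof of Proposition 2.5(2) borrows the idea of Bierens (1990) that an analytic family of weights detects every violation of a conditional moment restriction.

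**Stability versus optimality.** The distinction between minimizing a risk and minimizing the objective that one's own decision generates is central to performative prediction (Perdomo et al., 2020). The Hessian formula below is a standard variable-projection computation; see Manton et al. (2003) for its analogue in weighted low-rank approximation.

## 4 Stability under Frozen Neighborhoods

Throughout, $n$ is large and $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends on the law of $(X,Y)$ and on $d$ and $\eta$. Positive constants $c,C$ may also depend on $\kappa$ and $\Lambda$. Assumptions 2.1–2.2 are in force.

### 4.1 The Frozen Hessian Measures the Error

For a frame $B$, set
$$M_j=B^\top G_jB,\qquad u_j=M_j^{-1}B^\top\mu_j,\qquad q_j=\mu_j-G_jBu_j .$$
Thus $u_j$ is the local slope, and $q_j$ is the local covariance of $X$ with the residual. Write $\|v\|_M^2=v^\top Mv$.

**Proposition 4.1 (Riemannian Hessian).** We have $\operatorname{grad}F_A(B)=2\operatorname{av}_jq_ju_j^\top$. For $B^\top\Delta=0$,
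$$\operatorname{Hess}F_A(B)[\Delta,\Delta]=2\operatorname{av}_j\Big(\|\Delta^\top q_j-B^\top G_j\Delta u_j\|^2_{M_j^{-1}}-\|\Delta u_j\|_{G_j}^2\Big).\tag{2}$$
Consequently,
$$\operatorname{tr}\operatorname{Hess}F_A(B)\ge\operatorname{av}_j\big(\|q_j\|^2\operatorname{tr}M_j^{-1}-4\|u_j\|^2\operatorname{tr}G_j\big).\tag{3}$$

The gradient formula is due to Pautrel and Portier (2026). To read (2), take a single planar neighborhood with $A=e_1$, $G=\operatorname{diag}(h^2,1)$ and $\mu=G(\cos\phi,\sin\phi)^\top$. The Hessian at $A$ is then $2(h^{-2}\sin^2\phi-\cos^2\phi)$. Our main result says that this example describes the whole empirical landscape.

**Theorem 4.2 (Stable frames).** Let $\kappa>2/(d+2)$. With probability at least $1-1/n$, the following hold for all $A\in\mathrm{St}(p,d)$.

1. Under Assumption 2.4, $\ \lambda(A)\ge c\,\theta(A)^2/h^2-C$.
2. If $d=d_*$, $\ \lambda(A)\le C\,\theta(A)^2/h^2-c$.

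When both parts apply, there are constants $c',C'>0$ with
$$\{A:\theta(A)\le c'h\}\ \subseteq\ \{A\text{ stable}\}\ \subseteq\ \{A:\theta(A)\le C'h\}.$$
In particular, the frozen criterion has positive curvature of order $h^{-2}$ at each spurious minimizer of Proposition 2.3. Since the bounds are uniform, they apply to any frame computed from the same data. Checking the sign of $\lambda(A)$ requires no estimate of the noise variance.

**Corollary 4.3 (Structural dimension).** Let $\eta>0$ and $d_*<p$, and use $\kappa=4/(d+4)$ in dimension $d$. With probability tending to one, the smallest $d$ admitting a stable frame is $d_*$.

A frame could be unstable and still have a local maximizer of its criterion very close by, so that the refresh barely moves it. The next result excludes this.

**Theorem 4.4 (No stalling).** Let $\kappa>2/(d+2)$ and let Assumption 2.4 hold. With probability at least $1-1/n$, for every frame $A$ and every $B$ with $\operatorname{grad}F_A(B)=0$ and $\operatorname{Hess}F_A(B)\preceq0$,
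$$\theta(A)\le C\big(\|P_A^\perp B\|_F+h\big).$$

Hence if each $A_{t+1}$ is any local maximizer of $F_{A_t}$, the step length bounds the error up to $O(h)$. The iteration can slow down only near a sufficient subspace.

### 4.2 The Number of Neighbors

Smaller neighborhoods sharpen the certificate, but they amplify the noise in the Hessian.

**Theorem 4.5 (Neighbor thresholds).** Let $\eta=0$.

1. If $\operatorname{Var}(\xi\mid X)$ is constant, Theorem 4.2 holds for every $\kappa\in(0,1)$ with $\kappa>(4-d)/(4+d)$.

Now let $X\sim\mathcal N(0,I_p)$ and $d=d_*$.

2. If $\kappa<2/(d+2)$, there is a conditionally Gaussian noise with variance in $[1,2]$ for which $\lambda(B_*)\to+\infty$ in probability.
3. If $\kappa<(4-d)/(4+d)$ and $\xi\sim\mathcal N(0,1)$ is independent of $X$, then $\liminf_n\mathbb P(\lambda(B_*)>0)>0$.

The SMAVE default lies above both thresholds. The gap between them comes from an exact cancellation. A local fit has $d$ degrees of freedom for every $B$, so noise of constant variance adds only a constant to the expected criterion. For $d\le4$, the resolution $h$ can then approach $n^{-2/(4+d)}$, the classical rate for detecting a Lipschitz signal in dimension $d$ (Ingster and Suslina, 2003).

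### 4.3 Certified SMAVE

For a mini-batch $J$, let $F_{A,J}$ be (1) with $\operatorname{av}_j$ replaced by $|J|^{-1}\sum_{j\in J,\ j\text{ retained}}$. A *step* draws $J$ of size $m$ uniformly without replacement, builds the neighborhoods at $A$, and sets
$$A\leftarrow\operatorname{qf}\big(A+\alpha\operatorname{grad}F_{A,J}(A)\big),$$
where $\operatorname{qf}$ is the orthonormal factor of the QR decomposition.

> **Algorithm 1 (Certified SMAVE).** Set $m=\lceil\log^2n\rceil$, $T=\lceil\log^3n\rceil$ and $\alpha=1/\log n$.
> 1. Draw $A$ uniformly on $\mathrm{St}(p,d)$ and take $T$ steps.
> 2. Draw a new $J$. If $\operatorname{Hess}F_{A,J}(A)$ has a positive eigenvalue, return to line 1.
> 3. Take $T$ more steps and output $A$.

With linear-time selection of the neighbors, each round costs $O(n\log^5n)$ operations.

**Theorem 4.6 (Recovery from random starts).** Let $d=d_*$ and $\kappa>2/(d+2)$, and let Assumption 2.4 hold. There is $\pi>0$, independent of $n$, with the following property. For each $t\le n$, with probability at least $1-(1-\pi)^t-2/n$, Algorithm 1 stops within $t$ rounds and its output satisfies
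$$\theta(A)\le C\big(h^2+(\log n)^Ck^{-1/2}\big).$$

For the SMAVE default this is $n^{-2/(d+4)}$ up to logarithms. The constant $\pi$ may be very small when $p$ is large, but the algorithm does not need to know it.

## 5 Conclusion

Frozen neighborhoods give the MAVE criterion a property that the underlying risk lacks: its local curvature tells whether the current subspace is globally correct. This yields a stopping rule, a characterization of the structural dimension, and two sharp thresholds for the number of neighbors.

Our constants depend on the law of the data, and we claim no polynomial dependence on $p$. We have not analyzed untrimmed anchors, momentum or gradient normalization, and we report no experiments. Theorem 4.4 shows that fully optimized refreshes cannot settle at a wrong subspace. It leaves open when they converge without restarts.

## Appendix A. Local Moment Estimates

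We write $\theta=\theta(A)$ and use $\ell$ for a power of $\log n$ that may change from line to line. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in frames, anchors and mini-batches.

For a frame $A$, a point $x$ and $0<r\le2\Lambda h$, let $\mathcal C=\{y:\|A^\top(y-x)\|\le r\}$. Let $\mathbb Q_{A,x,r}$ be the law of $(X,\xi)$ reweighted by $\omega_x(X)\mathbf 1_{\mathcal C}(X)$ and normalized. Define
$$H=hP_A+P_A^\perp,\qquad S=H^{-1}(X-P_Ax),$$
$$b=\nabla g(P_Ax),\qquad R(y)=g(y)-g(P_Ax)-b^\top(y-P_Ax).$$
The vector $b$ lies in $\operatorname{span}B_*$, so $\|P_A^\perp b\|\le\theta\|b\|$. On $\mathcal C$ we have $\|P_*(y-P_Ax)\|\le r+\theta\|y\|$ and $\|P_Ax\|\le\|y\|+r$. Taylor's formula therefore gives, on $\mathcal C$,
$$|R(y)|\le C(r+\theta)^2(1+\|y\|)^C,\qquad\|\nabla R(y)\|\le C(r+\theta)(1+\|y\|)^C.\tag{4}$$

**Lemma A.1 (Uniform concentration).** Let $\kappa\in(0,1)$. There are $\delta=(\log n)^Ck^{-1/2}$ and an event $\mathcal E$ of probability at least $1-n^{-2}$ on which $\max_i(\|X_i\|+|\xi_i|)\le C_1\log n$ and
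$$\big|(\mathbb P_n-\mathbb P)(\mathbf 1_{\mathcal C}\,\omega_x\psi)\big|\le h^d\delta .$$
Here $\mathbb P_n$ is the empirical measure. The bound holds for all $A$, all $\|x\|\le C_1\log n$, all $r\le2\Lambda h$, and every product $\psi$ of at most two factors chosen from $\xi$, $R/(h+\theta)^2$ and the coordinates of $S$.

*Proof.* Truncate to $\|X\|+|\xi|\le C_1\log n$. For large $C_1$, this affects no sample point with probability $1-n^{-3}$, and it changes expectations by $O(n^{-2})$. By (4), each truncated function is bounded by $\ell$. Its variance is at most $\ell h^d$, because $A^\top X$ has a uniformly bounded density.

Take an $n^{-6}$-net of the parameters $(A,x,r)$, of size $n^C$. Bernstein's inequality bounds all deviations on the net by $\ell(\sqrt{h^d/n}+1/n)\le\ell h^dk^{-1/2}$.

Moving to the nearest net point changes a truncated function by at most $\ell n^{-3}+\ell\mathbf 1_{\rm shell}$. Here the shell is the set $\{y:|\|A^\top(y-x)\|-r|\le n^{-5}\}$ at the net point. Each shell has probability $O(n^{-5})$. By Bernstein's inequality, all the shells contain at most $C\log n$ sample points each. The resulting error $\ell/n$ is at most $h^d\delta/2$ when the logarithmic power in $\delta$ is large enough. ∎

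Taking $\psi=1$ gives two facts on $\mathcal E$.

- **Counting.** A cylinder of radius $2\Lambda h$ around a sample point contains at most $Ck$ sample points.
- **Retention.** For each $f_0>0$ there is $\Lambda(f_0)$ such that, when $\Lambda\ge\Lambda(f_0)$, every anchor with $f(X_j)\ge f_0$ has $r_j\le\Lambda(f_0)h$ for all $A$. Indeed, $f$ is Lipschitz, so a cylinder of small radius $r$ around this anchor has probability at least $c(f_0)r^d$.

**Lemma A.2 (Local structure).** Put $\beta=h+\delta$ and $b_j=\nabla g(P_AX_j)$. On $\mathcal E$, every retained anchor satisfies $r_j\ge ch$, $\|b_j\|\le C$, and
$$cH^2\preceq G_j\preceq CH^2,\qquad\|G_jA\|\le Ch\beta.\tag{5}$$
Moreover $\mu_j=G_jb_j+\nu_j+\zeta_j$, where $\zeta_j$ is the local covariance of $X$ with the noise, and
$$\|\nu_j\|\le C(h+\theta)^2,\qquad\|A^\top\nu_j\|\le Ch\beta(h+\theta),\qquad\|H^{-1}\zeta_j\|\le C\delta.\tag{6}$$
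Finally, $\mu_j=\operatorname{Cov}_{\mathbb Q}(X,g(X))+O(\delta)$ for $\mathbb Q=\mathbb Q_{A,X_j,r_j}$.

*Proof.* Take $x=X_j$ and $r=r_j$.

*Step 1: The rescaled law.* The cylinder contains at least $k$ sample points, so Lemma A.1 gives $\mathbb P(\mathbf 1_{\mathcal C}\omega_x)\ge h^d/2$. This forces $r\ge ch$. The map $S\mapsto X$ has Jacobian $h^d$, and $\|P_AS\|\le\Lambda$ on $\mathcal C$. Hence the density of $S$ under $\mathbb Q$ is at most
$$C\exp\big(-(\|s\|+\|P_Ax\|)/2L\big).$$
Since it integrates to one, $\|P_Ax\|\le C$ and so $\|b_j\|\le C$. Every moment of $S$ is bounded. Every one-dimensional projection of $S$ has a bounded density, so $\operatorname{Cov}_{\mathbb Q}(S)\succeq cI_p$.

*Step 2: Integration by parts.* For a locally Lipschitz $\Phi$ with $\Phi$ and $\nabla\Phi$ exponentially decaying,
$$\int_{\mathcal C}A^\top(y-x)\Phi(y)\,dy=\frac12\int_{\mathcal C}\big(r^2-\|A^\top(y-x)\|^2\big)A^\top\nabla\Phi(y)\,dy .$$
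Apply this with $\Phi=\phi\,\omega_xf$ and with $\Phi=\omega_xf$, and divide by the weighted mass of $\mathcal C$. If $|\phi|+\|\nabla\phi\|\le a(1+\|y\|)^C$ on $\mathcal C$, we obtain
$$\|A^\top\operatorname{Cov}_{\mathbb Q}(X,\phi(X))\|\le Cah^2.$$
We use this for the coordinate functions, with $a=C$, and for $R$, with $a=C(h+\theta)$.

*Step 3: Empirical moments.* By Lemma A.1, the weighted empirical covariances among $S$, $\xi$ and $R/(h+\theta)^2$ are within $C\delta$ of their values under $\mathbb Q$. Also $\operatorname{Cov}_{\mathbb Q}(S,\xi)=0$. Up to additive constants, $X=HS$ and $Y=b_j^\top X+R+\xi$. All the claims follow, with $\nu_j$ the empirical covariance of $X$ and $R$. ∎

We treat two regimes together.

- **Regime I:** $\kappa>2/(d+2)$, so that $\delta=o(h)$. Put $\delta'=\delta$.
- **Regime II:** $\kappa\in(0,1)$ is arbitrary and the responses are replaced by $g(X_i)$, so that $\zeta_j=0$. Put $\delta'=0$.

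In both regimes $\beta=o(1)$ and $\delta'=o(h)$. At $B=A$ we have the identities
$$u_j-A^\top b_j=M_j^{-1}A^\top(G_jP_A^\perp b_j+\nu_j+\zeta_j),$$
$$q_j-G_jP_A^\perp b_j=\nu_j+\zeta_j-G_jA(u_j-A^\top b_j).$$
By (5)–(6), they yield
$$h\|u_j-A^\top b_j\|\le C\big(\beta(h+\theta)+\delta'\big),\tag{7}$$
$$\|q_j-G_jP_A^\perp b_j\|\le C\big((h+\theta)^2+\beta^2(h+\theta)+\delta'\big).\tag{8}$$

Given balls $V_1,\dots,V_N$ of positive probability, call a nonempty index set $J$ *balanced* if it has at least $\frac14\mathbb P(X\in V_l)|J|$ anchors in each $V_l$.

**Lemma A.3 (Signal strength).** There are $\theta_0,\Lambda_0>0$ and balls $V_1,\dots,V_N$ with the following property. On $\mathcal E$, in either regime, for $\Lambda\ge\Lambda_0$ and with averages taken over any balanced set:

1. $\operatorname{av}_jb_jb_j^\top\succeq cP_*$ whenever $\theta\le\theta_0$.
2. Under Assumption 2.4, $\operatorname{av}_j\|\mu_j\|^2\ge c\theta^2-Ch^2$ for every frame.

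*Proof. Step 1: Near the truth.* By the rank condition, there are points $x_1,\dots,x_{d_*}$ with $f(x_l)>0$ whose gradients $\nabla g(x_l)$ span $\operatorname{span}B_*$. Take small balls around them. By the retention property, their anchors have $r_j\le\Lambda_1h$ for a fixed $\Lambda_1$. These anchors also satisfy $\|b_j-\nabla g(X_j)\|\le C\theta$.

If the balls and $\theta_0$ are small, each unit $v\in\operatorname{span}B_*$ has $|v^\top b_j|\ge c$ throughout at least one ball. This proves (1), using only the anchors in these balls.

For the same anchors, Lemma A.2 applied with $\Lambda_1$ gives $\mu_j=G_jP_A^\perp b_j+O(\theta^2)+o(h)$ and $\|G_jP_A^\perp b_j\|\ge c\|P_A^\perp b_j\|$. Since $\operatorname{tr}(P_A^\perp P_*)=\theta^2$,
$$\operatorname{av}_j\|\mu_j\|^2\ge c\theta^2-C\theta^4-o(h^2).$$
After decreasing $\theta_0$, this proves (2) for $\theta\le\theta_0$. Note that $\theta_0$ does not depend on $\Lambda$.

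*Step 2: Away from the truth.* Let $A_\perp$ complete $A$ to an orthogonal matrix, and parametrize the cylinder by $y=P_Ax+rAs+A_\perp v$ with $\|s\|\le1$. By dominated convergence, wherever $f(x)>0$ the map
$$(A,x,r)\mapsto\operatorname{Cov}_{\mathbb Q_{A,x,r}}(X,g(X))$$
extends continuously to $r=0$, with value $\gamma_A(x)$.

Let $\theta(A_0)\ge\theta_0$. Assumption 2.4 provides a neighborhood $\mathcal U$ of $A_0$ and a ball $V$ on which $f$ is bounded below, such that this covariance has norm at least $c$ for $A\in\mathcal U$, $x\in V$ and small $r$. Finitely many such sets $\mathcal U$ cover the compact set $\{\theta\ge\theta_0\}$. Add their balls to the list, and choose $\Lambda_0\ge\Lambda_1$ so that all their anchors are retained. The last claim of Lemma A.2 gives $\operatorname{av}_j\|\mu_j\|^2\ge c$. ∎

We add to $\mathcal E$ the requirement that each $V_l$ contain at least $\frac n2\mathbb P(X\in V_l)$ sample points. Then $\mathbb P(\mathcal E)\ge1-2n^{-2}$, and $\{1,\dots,n\}$ is balanced on $\mathcal E$. By Hoeffding's inequality for sampling without replacement, a mini-batch of size $m$ is balanced with conditional probability at least $1-Ne^{-cm}$.

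## Appendix B. Proofs of Section 2

### B.1 Proof of Proposition 2.3

Let $\varphi$ be the standard Gaussian density and put $\varepsilon'=\varepsilon/N$. For large $t$, set
$$f(x)=\varphi(x)\Big(1+\varepsilon'\sum_l\sin(t\,a_l^\top x)\Big).$$
This is a density by oddness, and it satisfies Assumption 2.1. For a unit vector $b$, put $t_l=t\,a_l^\top b$ and $\tau_l=tP_b^\perp a_l$, and define
$$q(z)=1+\varepsilon'\sum_le^{-\|\tau_l\|^2/2}\sin(t_lz),\qquad s(z)=\varepsilon'\sum_l(\tau_l)_1e^{-\|\tau_l\|^2/2}\cos(t_lz).$$
Gaussian integration over $b^\perp$ shows that $b^\top X$ has density $q\in[\frac12,\frac32]$ relative to $\mathcal N(0,1)$, and that
$$\mathbb E[g(X)\mid b^\top X=z]=b_1z+s(z)/q(z).$$
Since $q-1$ is odd and $s$ is even,
$$D(b)=\mathbb E\xi^2+1-b_1^2-\mathbb E\big[s(Z)^2/q(Z)\big],\qquad Z\sim\mathcal N(0,1).$$

Consider the cap of angular radius $t^{-1/2}$ around $a_l$, and let $t\to\infty$. On this cap $b_1^2$ varies by $o(1)$, and $\|\tau_{l'}\|\to\infty$ for $l'\ne l$. On its boundary $\|\tau_l\|\to\infty$ as well, so the last expectation tends to zero there.

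Now take the interior point $b=\cos(1/t)a_l+\sin(1/t)v$, where $v$ is the unit vector along $P_{a_l}^\perp e_1$. Here $\tau_l\to-v$ and $v_1\ne0$, so the last expectation stays bounded away from zero. The minimum of $D$ over the cap is therefore interior. It is not global, because $D(b)=\mathbb E\xi^2$ only for $b=\pm e_1$. ∎

### B.2 Proof of Proposition 2.5

If $\theta(A)>0$, the rank condition gives a point $x_0$ with
$$f(x_0)>0,\qquad P_A^\perp\nabla g(x_0)\ne0.\tag{9}$$
Then $g$ is not almost surely constant on the fiber through $x_0$.

**Part 1.** The quantity $B_*^\top\gamma_A(x_0)$ is the covariance of a real variable with a monotone function of it that is not almost surely constant. It is therefore nonzero.

**Part 2.** Suppose that $\gamma_A$ vanishes wherever $f>0$. Work under the conditional law of $X$ on the fiber through $x_0$. Let $W$ and $\tilde g$ be the centered versions of $A_\perp^\top X$ and $g(X)$. For $w\in\mathbb R^{p-d}$, put
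$$k_w=e^{-\|W-w\|^2/2},\qquad a_0(w)=\mathbb E k_w,\qquad a_1(w)=\mathbb E[k_w\tilde g].$$
Then $\mathbb E[k_wW]=\nabla a_0+wa_0$ and $\mathbb E[k_wW\tilde g]=\nabla a_1+wa_1$. At the anchor with coordinate $w$, the equation $\gamma_A=0$ reads
$$(1+\eta a_0)\big(\mathbb E[W\tilde g]+\eta(\nabla a_1+wa_1)\big)=\eta^2(\nabla a_0+wa_0)\,a_1 .$$
This holds on an open set of $w$. Both sides are real-analytic, so it holds for all $w$. Letting $\|w\|\to\infty$ gives $\mathbb E[W\tilde g]=0$ by dominated convergence. The equation then becomes
$$(1+\eta a_0)\nabla a_1=(\eta\nabla a_0-w)\,a_1 .$$
Along each line this is a homogeneous linear differential equation, so $a_1$ vanishes either everywhere or nowhere. But $\int a_1\,dw$ is a multiple of $\mathbb E\tilde g=0$, so $a_1\equiv0$. Gaussian convolution is injective on $L^1$. Hence $\tilde g=0$ almost surely, contradicting (9).

**Part 3.** *Step 1: Near the truth.* Take $x_1,\dots,x_{d_*}$ as in Lemma A.3. The conditional density on the fiber through $x_l$ has an exponential envelope, uniformly in $A$. Its covariance $\Sigma_l$ therefore satisfies $\Sigma_l\succeq cP_A^\perp$. By (4) with $r=0$,
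$$\gamma_A(x_l)=\Sigma_lP_A^\perp\nabla g(P_Ax_l)+O(\theta^2).$$
For small $\theta$, the first term has norm at least $c\theta$ for some $l$. Thus Assumption 2.4 holds on $\{0<\theta\le\theta_1\}$ for some $\theta_1>0$. The same $\theta_1$ works for all continuous densities between $f/2$ and $2f$.

*Step 2: Choice of perturbations.* Fix $A_0$ with $\theta(A_0)\ge\theta_1$. If $\gamma_{A_0}(x)\ne0$ for some $x$ with $f(x)>0$, this persists on a compact neighborhood $\mathcal U$ of $A_0$ and under sufficiently small tilts.

Otherwise, choose $M=pd+1$ points $z_1,\dots,z_M$ that satisfy (9) for $A_0$ and lie on distinct fibers. On the fiber through $z_l$, some coordinate $\chi_l$ of $(X-\mathbb EX)(g-\mathbb Eg)$ is not almost surely zero, and it has mean zero. Choose $\phi_l\in C_c^\infty$ with $\mathbb E[\phi_l\chi_l]\ne0$ whose support misses the other $M-1$ fibers.

Let $\Psi_l(A,t)$ be the corresponding coordinate of $\gamma_A(z_l)$ under the tilted design. Differentiation gives $\partial_{t_l}\Psi_l(A_0,0)=\mathbb E[\phi_l\chi_l]\ne0$. Choose a compact neighborhood $\mathcal U$ of $A_0$ on which this derivative at $t=0$ stays nonzero and the supports still miss the other fibers.

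*Step 3: Dimension count.* Cover $\{\theta\ge\theta_1\}$ by finitely many sets $\mathcal U$, and pool all their functions $\phi_l$. Restrict $t$ to a small cube. Fix a set $\mathcal U$ of the second kind, and fix the coordinates of $t$ that do not belong to it.

Among the remaining $M$ coordinates, $\Psi_l$ depends only on $t_l$, and $|\partial_{t_l}\Psi_l|\ge c$. By Assumptions 2.1–2.2, $\Psi_l$ is Lipschitz in $A$. Therefore $\Psi(A,t)=\Psi(A',t')=0$ implies $\|t-t'\|\le C\|A-A'\|$.

The values of $t$ for which $\Psi$ vanishes somewhere on $\mathcal U$ thus form a Lipschitz image of a subset of $\mathbb R^{pd}$ in $\mathbb R^{pd+1}$. This image is a null set. Fubini's theorem and a finite union finish the proof. ∎

## Appendix C. Proofs of Section 4

### C.1 Proof of Proposition 4.1

Drop the index $j$, and put $B_t=B+t\Delta$ and $M_t=B_t^\top GB_t$. The span of $B_t$ agrees with the Grassmann geodesic to second order. One summand of (1) at $B_t$ equals
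$$\psi(t)=\max_a\big\{2\mu^\top B_ta-\|B_ta\|_G^2\big\}.$$
Evaluating at $a=u$ and completing the square gives
$$\psi(t)=\psi(0)+2t\,q^\top\Delta u-t^2\|\Delta u\|_G^2+\|B_t^\top(q-tG\Delta u)\|^2_{M_t^{-1}}.$$
Since $B^\top q=0$, the last vector is $t(\Delta^\top q-B^\top G\Delta u)+O(t^2)$. This proves the gradient formula and (2).

Next, $\|B^\top G\Delta u\|_{M^{-1}}\le\|\Delta u\|_G$, because the left side is the norm of a $G$-orthogonal projection. Combined with $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$, this gives
$$\operatorname{Hess}F_A(B)[\Delta,\Delta]\ge\operatorname{av}_j\big(\|\Delta^\top q_j\|^2_{M_j^{-1}}-4\|\Delta u_j\|^2_{G_j}\big).$$
Sum over $\Delta=ve_i^\top$, where $i\le d$ and $v$ runs over an orthonormal basis of $(\operatorname{span}B)^\perp$. This yields (3). ∎

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

We prove both bounds on $\mathcal E$, in either regime and for every balanced set. Take $B=A$. By (5), $ch^2I\preceq M_j\preceq Ch^2I$. By (7), $\|u_j\|\le C+o(1)\,\theta/h$. Hence
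$$\|G_jA\|\,\|u_j\|=o(h+\theta).\tag{10}$$

*Lower bound.* By (10), $q_j=\mu_j+o(h+\theta)$. Lemma A.3(2) then gives $\operatorname{av}_j\|q_j\|^2\ge c\theta^2-Ch^2$. Substituting in (3),
$$\operatorname{tr}\operatorname{Hess}F_A(A)\ge(c-o(1))\,\theta^2/h^2-C.$$
The top eigenvalue is at least the trace divided by $d(p-d)$.

*Upper bound.* Let $\|\Delta\|_F=1$ and $A^\top\Delta=0$. By (8), $\|q_j\|\le C\theta+o(h)$. Together with (10), this bounds the positive term of (2) by $C\theta^2/h^2+o(1)$. For $\theta\ge h$, the claim follows after increasing $C$.

For $\theta\le h$, (7) gives $u_j=A^\top b_j+o(1)$. Since $d=d_*$, we have $A^\top P_*A\succeq(1-\theta^2)I_d$. Lemma A.3(1) therefore gives $\operatorname{av}_ju_ju_j^\top\succeq cI_d$. By (5),
$$\operatorname{av}_j\|\Delta u_j\|^2_{G_j}\ge c\operatorname{av}_j\|\Delta u_j\|^2\ge c',$$
which proves the claim.

For the corollary, Assumption 2.4 holds by Proposition 2.5(2). If $d<d_*$, every frame has $\theta\ge1$ and is unstable. If $d=d_*$, the frame $B_*$ is stable. ∎

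### C.3 Proof of Theorem 4.4

Work on $\mathcal E$ in Regime I. By (5)–(6),
$$\|G_jA\|+\|A^\top\mu_j\|\le Ch^2.$$
Put $\rho=\|P_A^\perp B\|_F$. Since $\theta$ is bounded, we may assume that $\rho$ is below a small constant. Rotate the columns of $B$ so that $\|B-A\|_F\le\sqrt2\rho$. Below, $u_j$, $q_j$ and $M_j$ are evaluated at $B$.

*Step 1: Stationarity bounds the slopes.* The inner product of the vanishing gradient with $A$ gives
$$\operatorname{av}_j\,u_j^\top A^\top G_jBu_j=\operatorname{av}_j\,u_j^\top A^\top\mu_j .$$
The left side is at least $(c-C\rho)h^2\operatorname{av}_j\|u_j\|^2$. The right side is at most $Ch^2(\operatorname{av}_j\|u_j\|^2)^{1/2}$. Hence $\operatorname{av}_j\|u_j\|^2\le C$.

*Step 2: Curvature bounds the residuals.* By (5), $M_j\preceq C(h+\rho)^2I$ and $\|G_jB\|\le C(h+\rho)$. The Hessian has nonpositive trace, so (3) and Step 1 give $\operatorname{av}_j\|q_j\|^2\le C(h+\rho)^2$.

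Since $\mu_j=q_j+G_jBu_j$, the same bound holds for $\operatorname{av}_j\|\mu_j\|^2$. Lemma A.3(2) concludes the proof. ∎

### C.4 Proof of Theorem 4.5

*Step 1: Separating the noise.* Fix $A$ and a unit $\Delta$ with $A^\top\Delta=0$. By (5), for arbitrary responses,
$$h\|u_j\|+\|q_j\|\le C\|H^{-1}\mu_j\|.$$
The contribution of anchor $j$ to (2) at $B=A$ is therefore
$$h^{-2}(H^{-1}\mu_j)^\top\Omega_j(H^{-1}\mu_j),$$
where $\Omega_j$ is symmetric, does not depend on the responses, and satisfies $\|\Omega_j\|\le C$. Lemma A.2 gives $\|H^{-1}(\mu_j-\zeta_j)\|\le C(h+\theta)$. Also
$$H^{-1}\zeta_j=|\mathcal N_j|^{-1}\sum_{i\in\mathcal N_j}\tilde S_{ij}\xi_i,$$
where $\tilde S_{ij}$ is the locally centered value of $S$, and $\|\tilde S_{ij}\|\le\ell$. Writing $\boldsymbol\xi=(\xi_i)_{i\le n}$, we obtain
$$\operatorname{Hess}F_A(A)[\Delta,\Delta]=\mathcal H_0+v^\top\boldsymbol\xi+\boldsymbol\xi^\top K\boldsymbol\xi,\tag{11}$$
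where $\mathcal H_0$ is the Hessian form of Regime II.

By the counting property, each index lies in at most $Ck$ retained neighborhoods, and it shares one with at most $Ck$ other indices. Thus $|v_i|\le\ell(h+\theta)/(nh^2)$. The symmetric matrix $K$ has at most $Cnk$ nonzero entries, each bounded by $\ell/(nkh^2)$. Hence
$$\|v\|\le\frac{\ell\,(1+\theta/h)}{h\sqrt n},\qquad\|K\|_F\le\frac{\ell}{h^2\sqrt{nk}}.\tag{12}$$
These bounds involve only the covariates, so we may condition on covariates for which they hold.

*Step 2: The cancellation.* For independent noise of unit variance, $\mathbb E[\zeta_j\zeta_j^\top]=G_j/|\mathcal N_j|$. With pure-noise responses, the $j$th summand of (1) therefore has expectation $d/|\mathcal N_j|$ for every $B$. Differentiating twice gives
$$\operatorname{tr}(\Omega_j\Sigma_j)=0,\qquad\Sigma_j:=H^{-1}G_jH^{-1}.\tag{13}$$
In particular $\operatorname{tr}K=0$.

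*Step 3: Proof of Part 1.* The noise variance is constant, so both noise terms in (11) are centered. The sub-Gaussian tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) give, for $t\ge1$,
$$|v^\top\boldsymbol\xi|+|\boldsymbol\xi^\top K\boldsymbol\xi|\le Ct\,(\|v\|+\|K\|_F)$$
with conditional probability at least $1-4e^{-t}$.

The neighborhoods and the retained set are determined by the signs of $O(n^3)$ quadratic polynomials in $A$. A family of $s$ quadratics in $pd$ variables has at most $(Cs)^{pd}$ sign patterns (Pollack and Roy, 1993). For a fixed pattern, $G_j\succeq ch^2I$ and $\mu_j$ are fixed. Both (11) and $\mathcal H_0$ are then $n^C$-Lipschitz in $(A,\Delta)$ on $\mathcal E$.

Take a sufficiently fine net of polynomial size within each pattern, and apply a union bound with $t=C\log n$. By (12), the noise terms are uniformly at most
$$\frac{\ell\,(1+\theta/h)}{h\sqrt n}+\frac{\ell}{h^2\sqrt{nk}}.$$
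If $\kappa>(4-d)/(4+d)$, then $nh^2\ge h^2\sqrt{nk}\to\infty$ at a polynomial rate. The display is then $o(1+\theta^2/h^2)$. The bounds proved for Regime II in Section C.2 therefore carry over.

For Parts 2 and 3, choose coordinates with $A=B_*=(e_1,\dots,e_d)$. Put $Z=A^\top X$ and $W=e_p^\top X$, and take $\Delta=e_pe_1^\top$. Almost surely $|\mathcal N_j|=k$. For large $\Lambda$, all anchors with $Z_j\in[0,1]^d$ are retained on $\mathcal E$. Step 1 gives $|\mathcal H_0|\le C$. Substituting $\mu_j=e_p$ in (2) gives
$$e_p^\top\Omega_je_p=2h^2(M_j^{-1})_{11}\ge c.\tag{14}$$
Given the $Z_i$, the neighborhoods are fixed and the other coordinates are independent standard Gaussians. The uniform laws of large numbers below follow from Bernstein's inequality and a union bound.

*Step 4: Proof of Part 2.* Give the noise the conditional variance $\sigma^2(W)=1+\mathbf 1\{|W|>1\}$. Then $s_0=\mathbb E[(W^2-1)\sigma^2(W)]>0$. With probability tending to one, uniformly over retained anchors,
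$$\frac1k\sum_{i\in\mathcal N_j}\sigma^2(W_i)\tilde S_{ij}\tilde S_{ij}^\top=\mathbb E[\sigma^2(W)]\,\Sigma_j+s_0e_pe_p^\top+o(1).$$
By (13)–(14), the conditional mean of $\boldsymbol\xi^\top K\boldsymbol\xi$ is at least $c/(kh^2)$. For $\kappa<2/(d+2)$ we have $kh^2\to0$. By (12), the fluctuations of (11) are smaller than this mean by a factor $O_P(\ell\sqrt{k/n})$. Hence $\lambda(B_*)\to\infty$ in probability.

*Step 5: Proof of Part 3.* Place at least $ch^{-d}$ disjoint cubes $I$ of side $c_1h$ in $[0,1]^d$. Take $c_1$ so small that their diameter is below every retained $r_j$. With probability tending to one, each cube contains between $ck$ and $Ck$ of the $Z_i$. The vectors $a_I=(W_i\mathbf 1\{Z_i\in I\})_{i\le n}$ are orthogonal, and with probability tending to one they satisfy $\|a_I\|^2\le Ck$.

The number $a_I^\top Ka_I$ is the Hessian form computed with response vector $a_I$. For these responses,
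$$H^{-1}\mu_j=\pi_{jI}e_p+o(1),$$
where $\pi_{jI}$ is the fraction of $\mathcal N_j$ whose projection lies in $I$. This vector is exactly zero for all but $Ck$ retained anchors. For each of the anchors in $I$, $\pi_{jI}\ge c$. By (14), $a_I^\top Ka_I\ge ck/(nh^2)$. Therefore
$$\|K\|_F^2\ge\sum_I\frac{(a_I^\top Ka_I)^2}{\|a_I\|^4}\ge\frac{c}{nkh^4}\longrightarrow\infty .$$

Given the covariates, $\Xi=v^\top\boldsymbol\xi+\boldsymbol\xi^\top K\boldsymbol\xi$ is a centered Gaussian polynomial of degree two, with variance $s^2\ge2\|K\|_F^2$. Hypercontractivity gives $\mathbb E\Xi^4\le81s^4$ (Janson, 1997). By Hölder's inequality, $\mathbb E\Xi_+=\frac12\mathbb E|\Xi|\ge s/18$. The Paley–Zygmund inequality then gives $\mathbb P(\Xi\ge s/36)\ge1/1296$. Since $s\to\infty$ and $|\mathcal H_0|\le C$, the claim follows. ∎

### C.5 Proof of Theorem 4.6

With probability at least $1-2/n$, the event $\mathcal E$ holds and all mini-batches used in the first $n$ rounds are balanced. We work on this event. Put $\epsilon=h^2+\delta$, so that $\epsilon=o(h)$.

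*Step 1: Local contraction.* Let $\Gamma=\operatorname{grad}F_{A,J}(A)$, $\Theta=P_A^\perp P_*A$ and $v_j=P_A^\perp b_j$. Then $\|\Theta\|\le\theta$ and $\|v_j\|\le C\theta$. Also $\Theta A^\top b_j=v_j-P_A^\perp P_*v_j=v_j+O(\theta^2)$. In Regime I, (7)–(8) give
$$q_j=G_jv_j+O(\theta^2+\epsilon),\qquad\Theta u_j=v_j+O\big(\theta(\theta+\epsilon/h)\big).$$
By (5) and Lemma A.3(1), there is a constant $\theta_2>0$ such that, for $\theta\le\theta_2$,
$$\langle\Gamma,\Theta\rangle=2\operatorname{av}_jq_j^\top\Theta u_j\ge c\theta^2-C\epsilon^2,\qquad\|\Gamma\|_F\le C(\theta+\epsilon).$$
The function $\theta^2=d-\operatorname{tr}(P_*P_A)$ is smooth, with Riemannian gradient $-2\Theta$. The error $\theta_+$ after one step therefore satisfies
$$\theta_+^2\le\theta^2-2\alpha\langle\Gamma,\Theta\rangle+C\alpha^2\|\Gamma\|_F^2\le(1-c\alpha)\theta^2+C\alpha\epsilon^2 .$$
The set $\{\theta\le\theta_2\}$ is thus invariant. Since $\alpha T\ge\log^2n$, any $T$ steps started in it end with $\theta\le C\epsilon$.

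*Step 2: The check.* Section C.2 proves Theorem 4.2 for balanced mini-batches. A frame that passes line 2 therefore has $\theta\le Ch\le\theta_2$, and line 3 returns a frame with $\theta\le C\epsilon$.

Conversely, a round started in $\{\theta\le\theta_2\}$ reaches $\theta=o(h)$ and passes the check. Each round starts there independently, with probability $\pi>0$ equal to the Haar measure of this set. ∎
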